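\documentclass[onefignum,onetabnum]{siamart251216}
\usepackage{amsfonts,amssymb}
\newsiamremark{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Entropy Regularization and the Fixed Points of the $L_p$-Centroid Body Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the question whether a convex body that is a dilate of its own $L_p$-centroid body must be an ellipsoid. We prove that the answer is affirmative in every dimension $n$ once $p$ exceeds a threshold $p_0(n)$, with no assumption on the body. We also settle the question for every $p\ge1$ in the plane, and for every $p\ge1$ and every $n$ among unconditional bodies. The equation is read as an entropy-regularized problem with logarithmic utility at temperature $1/p$. An exact relation between the mean and the mode of the optimal Gibbs policy then gives explicit eigenfunctions of a Markov operator, and a solution other than an ellipsoid has at least $n(n+1)/2$ independent ones. At low temperature, a gradient estimate that is uniform in $p$ shows that there is no room for so many. The threshold is not explicit, and general bodies with $n\ge3$ and $p<p_0(n)$ are not covered.
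\end{abstract}

\begin{keywords}
Centroid body, Fixed point, Ellipsoid, Entropy regularization, Gibbs measure, Logarithmic utility
\end{keywords}

\begin{MSCcodes}
52A20, 52A40, 35J96, 60J05
\end{MSCcodes}

\section{Introduction}\label{sec:intro}
The centroid body of an origin-symmetric convex body $K\subset\R^n$ is bounded by the centroids of the halves of $K$ \cite{Petty}. Lutwak and Zhang \cite{LZ} placed it in the family of $L_p$-centroid bodies $\Gamma_pK$, $p\ge1$, whose support functions are
\begin{equation}\label{eq:def}
h_{\Gamma_pK}(u)=\Big(\frac1{|K|}\int_K|\ip yu|^p\,dy\Big)^{1/p}.
\end{equation}
Centered ellipsoids satisfy $\Gamma_pK=cK$ for some $c>0$, and the fixed-point problem asks whether they are the only solutions \cite[Problem 1 and Section 5]{Reuter}. The case $p=2$ is trivial, because $\Gamma_2K$ is always an ellipsoid. Petty \cite{Petty} solved the case $n=2$, $p=1$. The closest earlier work is that of Reuter \cite{Reuter}, who proved for $n\ge3$ and each $p$ that a solution sufficiently close to the ball is an ellipsoid.

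Two obstacles stand in the way of a global result. Steiner symmetrization has solved fixed-point problems that are Euler--Lagrange equations \cite{MSY}, including the conjecture of Lutwak, Yang and Zhang \cite{LYZ} on the composition of $\Gamma_p$ with the polar $L_p$-projection body \cite{DW,LX}. We know of no such variational structure for $\Gamma_pK=cK$. The local argument, on the other hand, rests on the contraction factor $|p-2|/(n+p+2)$, which tends to $1$ as $p\to\infty$. Its neighborhood of the ball depends on $p$, so showing that solutions approach an ellipsoid as $p\to\infty$ is not enough.

Our starting point comes from entropy-regularized control \cite{WZZ}. Hu, Li, Li and Zeng \cite{HLLZ} observed that the classical optimal action is recovered by the mode of the Gibbs policy, and in general not by its mean. Under logarithmic utility they computed the discrepancy exactly: consumption valued at its shadow price has a mean that exceeds its value at the mode by the temperature. Now \eqref{eq:def} is the partition function of a logarithmic utility at temperature $1/p$. This paper proves a matrix version of their relation and applies it to the fixed-point problem. There are three contributions.

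First, we show that the Gibbs policies of a solution form a Markov operator with the eigenvalue $p/(n+p)$. Its multiplicity is at least $n(n+1)/2$ unless $K$ is an ellipsoid. Counting the solutions of a linearized equation that come from a symmetry group is a classical device, as in Simons' nullity bound for minimal submanifolds \cite{Simons}.

Second, we use the signs of these eigenfunctions to solve the problem for all $p\ge1$ in the plane (Theorem~\ref{thm:plane}) and for unconditional bodies (Theorem~\ref{thm:uncond}).

Third, we prove the main result: for each $n$, ellipsoids are the only solutions when $p\ge p_0(n)$ (Theorem~\ref{thm:main}). The key step is a bound on the gradients of the eigenfunctions that depends on neither $p$ nor $K$. It lets us pass to the limit in the eigenfunctions, so no rate of convergence of the bodies is needed. The link between $\Gamma_pK$ for large $p$ and curvature is due to Paouris and Werner \cite{PW}. The corresponding regime for floating bodies is studied in \cite{WY}.

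Section~\ref{sec:model} formulates the problem and derives the mean--mode identity. Section~\ref{sec:all} contains the results valid at every temperature, and Section~\ref{sec:low} treats low temperatures. Section~\ref{sec:concl} concludes. Technical proofs are collected in the appendices.

\textbf{Notation:} We always take $n\ge2$. The Euclidean unit ball is $B$, its boundary is $S^{n-1}$, and $|K|$ is the volume of $K$. For an origin-symmetric convex body $K$, we write $h=h_K$ for its support function, $N$ for the norm with unit ball $K$, and $K^\circ$ for its polar. The cone measure $\nu$ is the probability measure on $\partial K$ given by $d\nu=(n|K|)^{-1}\ip y{\mathbf n(y)}\,d\mathcal H^{n-1}$, where $\mathbf n$ is the outer unit normal. We set $q=n+p$.

\section{Model formulation}\label{sec:model}
We first record the basic properties of fixed points, then introduce the exploratory problem, and finally compare the mean of its optimal policy with the mode.

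\subsection{Classical fixed-point problem}
\begin{definition}[Fixed point]
Let $p\ge1$. An origin-symmetric convex body $K$ is a fixed point of $\Gamma_p$ if, for some $c>0$,
\begin{equation}\label{eq:fix}
\frac1{|K|}\int_K|\ip yu|^p\,dy=c^ph(u)^p,\qquad u\in\R^n.
\end{equation}
\end{definition}
Symmetry and convexity are no restriction, since $\Gamma_pK$ has both properties for every star body $K$. We have $\Gamma_p(AK)=A\Gamma_pK$ for invertible $A$, so linear images of a fixed point are fixed points with the same $c$.

\begin{proposition}[Regularity]\label{pro:reg}
Let $K$ be a fixed point of $\Gamma_p$. Then $K$ is strictly convex, and $h$ and $N$ are $C^1$ away from the origin. The map $x\mapsto x^*:=\nabla N(x)$ is a homeomorphism from $\partial K$ onto $\partial K^\circ$, with inverse $\nabla h$. If $p\ge4$, then $h$ and $N$ are $C^2$ away from the origin, and
\[
g_x(v,v):=\ip{D^2N(x)v}v,\qquad \ip v{x^*}=0,
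\]
is a continuous Riemannian metric on $\partial K$.
\end{proposition}
This is proved in Appendix~\ref{app:A}. For a function $f$ on $\partial K$, we write $|df|_g$ for the length of its differential in this metric.

\subsection{Exploratory fixed-point problem}
Regard $K$ as a set of actions, and let the action $y$ have utility $\ln|\ip yu|$, where $u\ne0$. The classical value is $\ln h(u)$. At temperature $\lambda=1/p$, the Gibbs variational formula gives the exploratory value
\[
\sup_{\boldsymbol\pi}\int_K\big(\ln|\ip yu|-\lambda\ln\boldsymbol\pi(y)\big)\boldsymbol\pi(y)\,dy
=\ln h_{\Gamma_pK}(u)+\lambda\ln|K|,
\]
where $\boldsymbol\pi$ ranges over probability densities on $K$. Thus $K$ is a fixed point exactly when exploration changes the value by a constant.

The optimal density is proportional to $|\ip yu|^p$. For $u=x^*$ its modes are $\pm x$. Projecting it radially onto $\partial K$ gives the following operator.

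\begin{definition}[Policy operator]
For a fixed point $K$ and a continuous function $f$ on $\partial K$, let
\begin{equation}\label{eq:P}
Pf(x)=\frac1\beta\int_{\partial K}|\ip y{x^*}|^pf(y)\,d\nu(y),\qquad \beta=\frac qn\,c^p.
\end{equation}
\end{definition}

\subsection{Mean and mode of the optimal policy}
For $M\in\R^{n\times n}$, define the even function $\phi_M(x)=\ip{Mx}{x^*}$ on $\partial K$. Note that $\phi_I=1$.

\begin{theorem}[Mean--mode identity]\label{thm:id}
Let $K$ be a fixed point of $\Gamma_p$. For every matrix $M$,
\begin{equation}\label{eq:id}
P\phi_M=\frac{\phi_M+\lambda\tr M}{1+n\lambda}=\frac{p\,\phi_M+\tr M}{q},
\qquad
\int\phi_M\,d\nu=\frac{\tr M}n.
\end{equation}
In particular $P1=1$, so $P$ is a Markov operator.
\end{theorem}
\begin{proof}
Since $y^*=\mathbf n/\ip y{\mathbf n}$, the divergence theorem gives
\[
\int\ip{X(y)}{y^*}\,d\nu(y)=\frac1{n|K|}\int_K\operatorname{div}X
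\]
for Lipschitz vector fields $X$. The choice $X(y)=My$ proves the second formula.

Fix $x\in\partial K$ and put $t=\ip y{x^*}$. Equation \eqref{eq:fix} and its gradient at $u=x^*$ read
\[
\frac1{|K|}\int_K|t|^p\,dy=c^p,\qquad \frac1{|K|}\int_K|t|^{p-1}\sgn(t)\,y\,dy=c^px.
\]
For $X(y)=|t|^pMy$ we have $\operatorname{div}X=|t|^p\tr M+p|t|^{p-1}\sgn(t)\ip{My}{x^*}$. Hence
\[
\int|t|^p\phi_M\,d\nu=\frac{c^p}n\big(\tr M+p\,\phi_M(x)\big).
\]
Dividing by $\beta$ proves the first formula.
\end{proof}

\begin{remark}
For the utility $\ln y$ and a price $z$, the Gamma policy of \cite{HLLZ} has mode $1/z$ and mean $(1+\lambda)/z$. The expenditure $yz$ is therefore shifted by $\lambda$. In \eqref{eq:id} the expenditure is replaced by the matrix $y\otimes y^*$, which is shifted by $\lambda I$. The factor $1+n\lambda$ keeps its trace equal to one.
\end{remark}

\begin{corollary}[Excess multiplicity]\label{cor:dim}
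Let $E=\{\phi_M:\tr M=0\}$. Every $f\in E$ satisfies $Pf=(p/q)f$ and $\int f\,d\nu=0$. If $K$ is not an ellipsoid, then $\dim E\ge n(n+1)/2$.
\end{corollary}
\begin{proof}
If $\phi_M=0$, then $\frac d{ds}N(e^{sM}x)=0$ for all $x\ne0$. So $M$ lies in the Lie algebra of the group $G$ of linear maps preserving $K$. This group is compact, hence conjugate to a subgroup of $O(n)$. If $\dim G=n(n-1)/2$, it contains a conjugate of $SO(n)$, and $K$ is an ellipsoid. Otherwise $\dim E\ge n^2-1-\dim G\ge n(n+1)/2$.
\end{proof}

For the ball, $E$ is the space of spherical harmonics of degree two. Its dimension is $n(n+1)/2-1$, one less than the bound in Corollary~\ref{cor:dim}.

\section{Analysis at arbitrary temperature}\label{sec:all}
In two situations the convexity of $s\mapsto|s|^p$ controls the signs of the functions in $E$. This suffices for all $p\ge1$.

\begin{theorem}[Planar bodies]\label{thm:plane}
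Let $n=2$ and $p\ge1$. Every fixed point of $\Gamma_p$ is an ellipse.
\end{theorem}
\begin{proof}
View $f\in E$ as a function on the circle $\mathbb T=\partial K/\{\pm1\}$. A nonzero $f$ takes both signs, because its mean is zero. The function
\[
F_f(u)=\int|\ip yu|^pf(y)\,d\nu(y)
\]
is homogeneous and $C^1$ on $\R^2\setminus\{0\}$, and $F_f(x^*)=(\beta p/q)f(x)$. Let $\mathcal S$ be the set of nonzero $f\in E$ whose signs do not strictly alternate at any four cyclically ordered points of $\mathbb T$. Equivalently, $\mathbb T$ splits into two arcs, with $f\ge0$ on one and $f\le0$ on the other. We claim that
\begin{equation}\label{eq:simple}
\nabla F_f(u)\ne0\qquad\text{for all }f\in\mathcal S,\ u\ne0.
\end{equation}

Suppose $\nabla F_f(u)=0$. Choose $w$ independent of $u$. The coordinate $s=\ip yw/\ip yu$ identifies $\mathbb T$, with one point removed, with $\R$. Let $\varrho$ be the image of $|\ip yu|^p\,d\nu$. It has full support, and
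\[
\int f\,d\varrho=\int sf\,d\varrho=0.
\]
After replacing $f$ by $-f$ if necessary, there is a closed interval $J$ with $f\le0$ on $J$ and $f\ge0$ off $J$. If $J$ were a half-line with endpoint $a$, then $(s-a)f$ would have one sign and integral zero, forcing $f=0$. So $J=[a,b]$ with $a<b$.

Given $u'=\alpha u+\alpha'w$, let $\ell$ be the affine function that agrees with the convex function $\chi(s)=|\alpha+\alpha's|^p$ at $a$ and $b$. Then
\[
F_f(u')=\int\chi f\,d\varrho=\int(\chi-\ell)f\,d\varrho\ge0.
\]
Thus $f\ge0$ everywhere, a contradiction. This proves \eqref{eq:simple}.

The set $\mathcal S$ is closed in $E\setminus\{0\}$ by its definition. By \eqref{eq:simple} and Euler's relation, for $f\in\mathcal S$ all zeros of $F_f$ on $S^1/\{\pm1\}$ are simple, so there are exactly two. This persists under $C^1$-small perturbations, and hence $\mathcal S$ is open. It is nonempty: for nonzero $v,\xi$ with $\ip v\xi=0$, the function $\ip x\xi\ip v{x^*}$ belongs to $E$ and has at most two zeros on $\mathbb T$.

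If $K$ is not an ellipse, then $\dim E\ge3$. So $E\setminus\{0\}$ is connected and equals $\mathcal S$. But for fixed $u$ the linear map $f\mapsto\nabla F_f(u)\in\R^2$ has a nontrivial kernel, contradicting \eqref{eq:simple}.
\end{proof}

A body is unconditional if, in some linear coordinates, it is invariant under all changes of sign. Origin-symmetric bodies of revolution are examples.

\begin{theorem}[Unconditional bodies]\label{thm:uncond}
Let $n\ge2$ and $p\ge1$. Every unconditional fixed point of $\Gamma_p$ is an ellipsoid.
\end{theorem}
\begin{proof}
Since $N$ and $h$ are $C^1$, convex, and even in each coordinate, $\sgn x_l^*=\sgn x_l$ for all $l$. Let $\Sigma=\partial K\cap(0,\infty)^n$ and fix $i\ne1$. The functions $x_1x_i^*$ and $x_ix_1^*$ lie in $E$ and are positive on $\Sigma$. Both are odd in $x_1$ and in $x_i$, and even in the other coordinates. On such functions, $P$ acts as the integral operator on $L^2(\Sigma,\nu)$ with kernel
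\[
k(x,y)=\frac1\beta\sum_{\epsilon\in\{\pm1\}^n}\epsilon_1\epsilon_i\Big|\sum_l\epsilon_ly_lx_l^*\Big|^p.
\]

Put $a=y_1x_1^*$, $b=y_ix_i^*$ and $s=\sum_{l\ne1,i}\epsilon_ly_lx_l^*$. The sum over $\epsilon_1,\epsilon_i$ equals $\chi(a+b)-\chi(|a-b|)$, where $\chi(r)=|s+r|^p+|s-r|^p$. This is nonnegative, and it is positive if $a+b>|s|$.

Choose $z^0\in\partial K$ with positive coordinates $1$ and $i$ and all other coordinates zero. For any $x,y\in\Sigma$, we then have $k(x,z)k(z,y)>0$ for $z\in\Sigma$ near $z^0$. So the square of the operator has a bounded, strictly positive kernel. By Jentzsch's theorem \cite[Theorem V.6.6]{Schaefer}, any two positive eigenfunctions of such a kernel are proportional.

Hence $x_1x_i^*=\tau_ix_ix_1^*$ on $\Sigma$, with $\tau_i>0$. With $\tau_1=1$, the normal $x^*$ is parallel to $(\tau_1x_1,\dots,\tau_nx_n)$. Therefore $\sum_l\tau_lx_l^2$ is constant on the connected hypersurface $\Sigma$, and by symmetry on $\partial K$.
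\end{proof}

\section{Rigidity at low temperature}\label{sec:low}
We now drop all additional symmetry. We prove that the eigenfunctions are equicontinuous, identify the limits of the bodies and of the eigenfunctions as $p\to\infty$, and compare dimensions.

\subsection{A gradient estimate uniform in the temperature}
Write $\Var f=P(f^2)-(Pf)^2$, a function on $\partial K$.

\begin{lemma}[Variance of the policy]\label{lem:var}
Let $K$ be a fixed point of $\Gamma_p$ with $p\ge4$. For every even $f\in C^1(\partial K)$,
\[
\frac{p-1}{p^2}\,|d(Pf)|_g^2\le\Var f\le\frac1{q-1}\,P\big(|df|_g^2\big).
\]
\end{lemma}
Appendix~\ref{app:B} contains the proof. The left inequality is the Cram\'er--Rao bound. The right one is an infinitesimal Brunn--Minkowski inequality of the kind studied in \cite{Colesanti,KM}. The fixed-point equation is what makes the same metric appear on both sides.

\begin{proposition}[Equicontinuity]\label{pro:holder}
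Let $K$ be a fixed point of $\Gamma_p$ with $p\ge n+2$, and let $f\in E$. Then
\begin{equation}\label{eq:grad}
|df|_g\le(2n+3)\|f\|_\infty.
\end{equation}
If $R^{-1}B\subset K\subset RB$ and $x,x'\in\partial K$ form an angle $\vartheta$, then
\begin{equation}\label{eq:holder}
|f(x)-f(x')|\le(2n+3)R\sqrt{2\pi\vartheta}\,\|f\|_\infty.
\end{equation}
\end{proposition}
\begin{proof}
Put $D=|df|_g^2$. Since $Pf=(p/q)f$, Lemma~\ref{lem:var} gives
\[
\Var f\ge\frac{p-1}{q^2}D,\qquad PD\ge(q-1)\Var f.
\]
Let $a=2n+5$ and $F=D+af^2$. Then
\[
PF\ge(q-1+a)\Var f+a\frac{p^2}{q^2}f^2
\ge\Big(1+\frac1q\Big)D+a\Big(1-\frac{2n}q\Big)f^2.
\]
Here we used $(q+2n+4)(q-n-1)\ge q^2+q$, which is equivalent to $q\ge2n+2$. At a maximum point of $F$ we have $PF\le F$, and therefore $D\le2anf^2$ at that point. It follows that
\[
\max F\le(2n+5)(2n+1)\|f\|_\infty^2\le(2n+3)^2\|f\|_\infty^2,
\]
which proves \eqref{eq:grad}.

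Let $e(s)$ be a unit-speed great circle, and put $r(s)=N(e(s))$ and $x(s)=e(s)/r(s)$. Homogeneity of $N$ gives $g(\dot x,\dot x)=(r''+r)/r$. Moreover $r''+r\ge0$ and $R^{-1}\le r\le R$. So the integral of $g(\dot x,\dot x)$ over the full circle is at most $2\pi R^2$. By the Cauchy--Schwarz inequality,  an arc of angle $\vartheta$ has $g$-length at most $R\sqrt{2\pi\vartheta}$. This proves \eqref{eq:holder}.
\end{proof}

\subsection{Convergence as the temperature vanishes}
In this subsection $p_j\to\infty$, and $K_j$ is a fixed point of $\Gamma_{p_j}$. Objects attached to $K_j$ carry the index $j$. Convergence of bodies is in the Hausdorff metric.

\begin{proposition}[Limit of the bodies]\label{pro:body}
If $K_j$ converges to a convex body $K$ with nonempty interior, then $K$ is an ellipsoid.
\end{proposition}
The proof, given in Appendix~\ref{app:C}, treats \eqref{eq:fix} as a monotone approximation scheme in the sense of Barles and Souganidis \cite{BS}.

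From now on, functions on $\partial K_j$ are regarded as functions on $S^{n-1}$ by radial projection.

\begin{proposition}[Limit of the eigenfunctions]\label{pro:eig}
Suppose that $K_j\to B$ and that $f_j\in E_j$ converges uniformly to $f$. Then $f$ is a spherical harmonic of degree two.
\end{proposition}
\begin{proof}
The norms $N_j$ are convex and differentiable, and they converge to the Euclidean norm. Hence $\nabla N_j(e)\to e$ uniformly on $S^{n-1}$. For each matrix $M$, the functions $\phi_{M,j}$ therefore converge uniformly to $\psi_M(e)=\ip{Me}e$. We use them as perturbed test functions, in the manner of \cite{Evans}.

Suppose that $f-\psi_M$ has a strict local maximum, with value zero, at $e_0$. We claim that $\tr M\ge0$. Let $U$ be a small closed cap centered at $e_0$, and put $w_j=f_j-\phi_{M,j}$. The maximum of $w_j$ over $U$ is attained at points $e_j\to e_0$, and $w_j(e_j)\to0$. Since $w_j$ is even, this is also its maximum over $U\cup(-U)$.

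Let $x_j\in\partial K_j$ have direction $e_j$. Since $K_j\to B$ and $x_j^*\to e_0$, there is $\delta>0$ with the following property. For large $j$, we have $|\ip y{x_j^*}|\le1-\delta$ whenever the direction of $y\in\partial K_j$ lies outside $U\cup(-U)$.

We also need a lower bound for $\beta_j$. The body $K_j$ contains $(1-p_j^{-1})x_j+p_j^{-1}K_j$, on which $\ip y{x_j^*}\ge1-2/p_j$. Hence
\begin{equation}\label{eq:poly}
\beta_j\ge c_j^{p_j}\ge p_j^{-n}(1-2/p_j)^{p_j}\ge p_j^{-n}/16\qquad(p_j\ge4).
\end{equation}
So the kernel of $P_j$ at $e_j$ gives mass at most $16p_j^n(1-\delta)^{p_j}$ to the complement of $U\cup(-U)$. As the $w_j$ are uniformly bounded,
\[
q_j\big(P_jw_j-w_j\big)(e_j)\le o(1).
\]
By Theorem~\ref{thm:id}, the left side equals $-nw_j(e_j)-\tr M$. Letting $j\to\infty$ proves the claim.

The value, gradient and spherical Hessian of $\psi_M$ at a given point can be prescribed freely. Indeed, for symmetric $M$, at the last coordinate vector they are $M_{nn}$, $(2M_{in})_{i<n}$ and $(2M_{ik}-2M_{nn}\delta_{ik})_{i,k<n}$. In particular,
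\[
\Delta_S\psi_M+2n\psi_M=2\tr M,
\]
where $\Delta_S$ is the spherical Laplacian. Let a $C^2$ function $\psi$ touch $f$ from above at $e_0$. Choose $\psi_M$ with the same value and gradient there, and with Hessian larger by $\varepsilon I$. Applying the claim and letting $\varepsilon\downarrow0$, we obtain
\begin{equation}\label{eq:visc}
\Delta_S\psi(e_0)+2nf(e_0)\ge0.
\end{equation}

Let $\bar f(re)=r^2f(e)$. If a $C^2$ function $\Psi$ touches $\bar f$ from above at $e_0$, then $\Psi_r=2f$ and $\Psi_{rr}\ge2f$ at that point. By \eqref{eq:visc},
\[
\Delta\Psi=\Psi_{rr}+(n-1)\Psi_r+\Delta_S\Psi\ge0\quad\text{at }e_0.
\]
By scaling, $\bar f$ is subharmonic on $\R^n\setminus\{0\}$ in the viscosity sense. The same argument applies to $-f$. Continuous viscosity solutions of Laplace's equation are harmonic, so $\Delta_Sf=-2nf$ classically.
\end{proof}

\subsection{Classification of the fixed points}
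\begin{theorem}[Low-temperature rigidity]\label{thm:main}
For every $n\ge2$ there is $p_0(n)<\infty$ such that, for all $p\ge p_0(n)$, the fixed points of $\Gamma_p$ in $\R^n$ are exactly the centered ellipsoids.
\end{theorem}
\begin{proof}
Otherwise there are $p_j\to\infty$ and fixed points $K_j$ of $\Gamma_{p_j}$ that are not ellipsoids. By John's theorem we may apply linear maps so that $B\subset K_j\subset\sqrt nB$. By Blaschke's selection theorem a subsequence converges, and by Proposition~\ref{pro:body} its limit is a centered ellipsoid. After one further linear map, $K_j\to B$.

Let $d=n(n+1)/2$. Corollary~\ref{cor:dim} provides $f_j^1,\dots,f_j^d\in E_j$ that are orthonormal in $L^2(S^{n-1})$. For large $j$, estimate \eqref{eq:holder} holds with $R=2$. It shows that each $f\in E_j$ satisfies $|f|\ge\|f\|_\infty/2$ on a cap whose radius depends only on $n$. Hence $\|f\|_\infty\le C_n\|f\|_{L^2}$.

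The functions $f_j^k$ are therefore uniformly bounded, and by \eqref{eq:holder} they are equicontinuous. Along a subsequence they converge uniformly to orthonormal functions $f^1,\dots,f^d$. By Proposition~\ref{pro:eig}, these are spherical harmonics of degree two. That space has dimension $d-1$, a contradiction.
\end{proof}

The three classification theorems also tell us when the mean of a Gibbs policy points in the direction of the classical optimal action.

\begin{corollary}[Alignment of mean and mode]
Let $K$ be an origin-symmetric convex body and let $\lambda>0$. Suppose that, for every $u\ne0$, the probability density on $K$ proportional to $\ip yu_+^{1/\lambda}$ has a mean that is a multiple of one of its modes. Then $K$ is an ellipsoid if $n=2$, if $K$ is unconditional, or if $1+1/\lambda\ge p_0(n)$.
\end{corollary}
\begin{proof}
Take $p=1+1/\lambda$. The mean is a positive multiple of $\nabla h_{\Gamma_pK}(u)$. Wherever $h$ is differentiable, the only mode is $\nabla h(u)$. Euler's relation then gives $\nabla\ln h_{\Gamma_pK}=\nabla\ln h$ almost everywhere. Both logarithms are locally Lipschitz on $\R^n\setminus\{0\}$, so they differ by a constant and $K$ is a fixed point of $\Gamma_p$. Apply Theorem~\ref{thm:plane}, \ref{thm:uncond} or \ref{thm:main}.
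\end{proof}

\section{Conclusion}\label{sec:concl}
The relation between the mean and the mode of a Gibbs policy turns the equation $\Gamma_pK=cK$ into a statement about the multiplicity of one eigenvalue. From it we have classified the solutions for all large $p$ in every dimension, and for all $p\ge1$ in the plane and among unconditional bodies.

Two questions remain. The threshold $p_0(n)$ comes from a compactness argument, and we have no bound for it. The gradient estimate already holds for $p\ge n+2$, so a bound would follow from quantitative versions of Propositions~\ref{pro:body} and~\ref{pro:eig}. Beyond that, our arguments do not decide the problem for general bodies when $n\ge3$ and $p<p_0(n)$, $p\ne2$.

\appendix
\section{Proof of Proposition \ref{pro:reg}}\label{app:A}
\begin{proof}
Hyperplanes have volume zero, so \eqref{eq:fix} and dominated convergence show that $h$ is $C^1$ away from the origin. Hence $K$ is strictly convex. If $u$ and $u'$ are linearly independent, then $\ip yu$ and $\ip y{u'}$ have opposite signs on a nonempty open subset of $K$. Minkowski's inequality is then strict, so $K^\circ$ is strictly convex and $N$ is $C^1$ away from the origin. For $x\in\partial K$ and $u\in\partial K^\circ$, each of the relations $u=\nabla N(x)$ and $x=\nabla h(u)$ is equivalent to $\ip xu=1$. Thus the two maps are inverse to each other.

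If $p\ge4$, then \eqref{eq:fix} shows that $h^p$ is $C^2$ with positive definite Hessian away from the origin. That Hessian is a positive multiple of $(p-1)\nabla h\otimes\nabla h+hD^2h$. Both terms are positive semidefinite, so $D^2(h^2/2)=\nabla h\otimes\nabla h+hD^2h$ is positive definite too. The Legendre transform of $h^2/2$ is $N^2/2$, which is therefore $C^2$ with positive definite Hessian away from the origin. On tangent vectors to $\partial K$, this Hessian equals $g$.
\end{proof}

\section{Proof of Lemma \ref{lem:var}}\label{app:B}
\begin{proof}
Fix $x\in\partial K$ and put $t=\ip y{x^*}$. Let $\mathbb E$ denote expectation under the probability measure $\beta^{-1}|t|^p\,d\nu(y)$.

\medskip\noindent\textbf{Lower bound.}
Let $v$ be tangent to $\partial K$ at $x$. The derivative of $x^*$ in the direction $v$ is $\xi=D^2N(x)v$, and $\ip x\xi=0$. Differentiating \eqref{eq:P} gives
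\[
d(Pf)_x(v)=p\,\mathbb E[Zf],\qquad Z=\ip y\xi/t.
\]
The choice $f=1$ shows that $\mathbb EZ=0$.

Since $P1=1$, we have $\int|\ip yu|^p\,d\nu=\beta h(u)^p$ for all $u$. Differentiate this twice at $u=x^*$ in the direction $\xi$. Differentiating $\nabla h(x^*)=x$ gives $D^2h(x^*)\xi=v$, and so
\[
\mathbb EZ^2=\frac{\ip{D^2h(x^*)\xi}\xi}{p-1}=\frac{g_x(v,v)}{p-1}.
\]
The lower bound follows from the Cauchy--Schwarz inequality.

\medskip\noindent\textbf{Upper bound.}
Let $m(L)=\int_Lt_+^p\,dy$. The density of $m$ is the $p$th power of a concave function on a half-space. By the Borell--Brascamp--Lieb inequality \cite{Borell,BL},
\[
2\,m\big(\tfrac12L+\tfrac12L'\big)^{1/q}\ge m(L)^{1/q}+m(L')^{1/q}
\]
for convex bodies $L,L'$ of positive measure. For small $s$, define
\[
K_s=\{z:\ip z{w^*}\le1+sf(w)\text{ for all }w\in\partial K\}.
\]
This body is origin-symmetric, and $\frac12K_s+\frac12K_{-s}\subset K$. Thus
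\begin{equation}\label{eq:BM}
m(K_s)^{1/q}+m(K_{-s})^{1/q}\le2\,m(K)^{1/q}.
\end{equation}

The norm of $K_s$ is $N_s(y)=\max_{w\in\partial K}\ip y{w^*}/(1+sf(w))$. For $y,w\in\partial K$, Taylor's formula for $N$ gives
\[
\ip y{w^*}=1-\tfrac12g_y(v,v)+o(|v|^2)\quad\text{as }w\to y,
\]
uniformly in $y$, where $v$ is the tangential part of $w-y$. By strict convexity and compactness, $1-\ip y{w^*}$ is bounded below by a positive multiple of $|w-y|^2$. The maximizing $w$ is therefore within $O(|s|)$ of $y$. Uniformly in $y\in\partial K$, we obtain
\begin{align*}
\ln N_s(y)&=-\ln(1+sf(y))+\max_v\big\{-\tfrac12g_y(v,v)-s\,df_y(v)\big\}+o(s^2)\\
&=-\ln(1+sf(y))+\tfrac12s^2|df|_g^2(y)+o(s^2).
\end{align*}
Integration in polar coordinates and evenness give
\[
\frac{m(K_s)}{m(K)}=\mathbb EN_s^{-q}
=1+qs\,\mathbb Ef+\frac{qs^2}2\,\mathbb E\big[(q-1)f^2-|df|_g^2\big]+o(s^2).
\]
Consequently,
\[
\Big(\frac{m(K_s)}{m(K)}\Big)^{1/q}
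=1+s\,\mathbb Ef+\frac{s^2}2\big[(q-1)\Var f(x)-\mathbb E|df|_g^2\big]+o(s^2).
\]
By \eqref{eq:BM}, the bracket is nonpositive.
\end{proof}

\section{Proof of Proposition \ref{pro:body}}\label{app:C}
We use two published results.
\begin{itemize}
\item[(a)] Let $F$ be continuous and positive. A convex viscosity solution of $\det D^2v=F$, tested with convex $C^2$ functions, has Monge--Amp\`ere measure $F\,d\xi$ \cite[Proposition 1.7.1]{Gutierrez}.
\item[(b)] Let a convex body $K$ contain the origin in its interior. If its surface area measure $S_K$ has a density that is a constant multiple of $h_K^{-(n+1)}$, then $K$ is an ellipsoid \cite[Theorem 10.5.1]{Schneider}.
\end{itemize}

\begin{proof}
\textbf{Localization.}
Let $L,L'\subset RB$ be origin-symmetric convex bodies. Let $U$ be a closed cone with $u_1$ in its interior. Suppose that, for some $\varepsilon>0$,
\[
h_{L'}\le h_L\text{ on }U,\qquad h_L(u)-h_{L'}(u)\ge\varepsilon|u|\text{ on }\partial U,\qquad h_L(u_1)=h_{L'}(u_1)=1.
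\]
Put $\delta=\min\{1/2,\varepsilon/(2R)\}$. We claim that every $y\in L'$ with $\ip y{u_1}>1-\delta$ belongs to $L$.

The function $H(u)=h_L(u)-\ip yu$ is sublinear. It is nonnegative on $U$ and at least $\varepsilon|u|$ on $\partial U$, and $H(u_1)<\delta$. If $y\notin L$, then $H(u')<0$ for some $u'$, and in particular $\ip y{u'}>0$. Along the ray $u_1+\tau u'$, $\tau\ge0$, the function $H$ stays below $\delta$ and tends to $-\infty$. The ray therefore meets $\partial U$ at a point $u''$ with $\varepsilon|u''|<\delta$. But $R|u''|\ge\ip y{u''}>1/2$, a contradiction.

The claim and the symmetry of the bodies give
\begin{equation}\label{eq:loc}
\int_{L'}|\ip y{u_1}|^p\,dy\le\int_L|\ip y{u_1}|^p\,dy+|L'|(1-\delta)^p.
\end{equation}

\medskip\noindent\textbf{Comparison with ellipsoids.}
Define
\[
I_j(L,u)=h_L(u)^{-p_j}\int_L|\ip yu|^{p_j}\,dy,\qquad b_j=\frac1{|B|}\int_B|y_1|^{p_j}\,dy.
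\]
For a centered ellipsoid $\mathcal E$ we have $I_j(\mathcal E,u)=b_j|\mathcal E|$. By \eqref{eq:fix}, $I_j(K_j,u)=b_j\omega_j$ for a constant $\omega_j$. The argument for \eqref{eq:poly}, applied to $B$, gives $b_j\ge p_j^{-n}/16$ for large $j$.

Compare $K_j$ with its inscribed and circumscribed centered balls, in the direction of a contact point. This shows that $\omega_j$ lies between their volumes. Passing to a subsequence, we may assume $\omega_j\to\omega\in(0,\infty)$.

Suppose that $h_K/h_{\mathcal E}$, as a function on $S^{n-1}$, has a strict local maximum equal to $1$ at $u_0$. Let $U$ be a narrow closed circular cone around $u_0$, and let $s_j$ be the maximum of $h_{K_j}/h_{\mathcal E}$ on $U\setminus\{0\}$. Choose a maximizer $u_j$ with $h_{K_j}(u_j)=1$. Then $s_j\to1$, and the direction of $u_j$ tends to $u_0$.

For large $j$, the localization step applies to $L'=K_j$, $L=s_j\mathcal E$ and $u_j$, with $\varepsilon$ and $R$ independent of $j$. Dividing \eqref{eq:loc} by $b_j$ gives
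\[
\omega_j\le s_j^n|\mathcal E|+16\,|K_j|\,p_j^n(1-\delta)^{p_j}.
\]
Hence $\omega\le|\mathcal E|$. At a strict local minimum equal to $1$, the same argument with $L'=s_j\mathcal E$ and $L=K_j$ gives $\omega\ge|\mathcal E|$.

\medskip\noindent\textbf{The limit equation.}
In any orthonormal coordinates, let $v(\xi)=h_K(\xi,1)$ for $\xi\in\R^{n-1}$. This function is positive and convex. Let a convex $C^2$ function $\psi$ touch $v$ at $\xi_0$, and put $v_0=v(\xi_0)$. For a positive definite matrix $Q$, define a centered ellipsoid by
\[
h_{\mathcal E}(\xi,s)^2=\big(v_0s+\ip{\nabla\psi(\xi_0)}{\xi-s\xi_0}\big)^2+v_0\ip{Q(\xi-s\xi_0)}{\xi-s\xi_0}.
\]
At $\xi_0$, the function $h_{\mathcal E}(\cdot,1)$ has the same value and gradient as $\psi$, and its Hessian is $Q$. The determinant of the quadratic form gives $(|\mathcal E|/|B|)^2=v_0^{n+1}\det Q$.

If $\psi$ touches from above, take $Q=D^2\psi(\xi_0)+\eta I$ with $\eta>0$. The comparison with ellipsoids, followed by $\eta\downarrow0$, yields
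\[
v_0^{n+1}\det D^2\psi(\xi_0)\ge(\omega/|B|)^2.
\]
If $\psi$ touches from below, the reverse inequality holds. It is trivial when $D^2\psi(\xi_0)$ is singular, and otherwise follows with $Q=D^2\psi(\xi_0)-\eta I$. Thus $v$ is a viscosity solution of
\[
\det D^2v=(\omega/|B|)^2\,v^{-(n+1)}.
\]
By (a), it solves this equation in the sense of measures.

Let $u=(\xi,1)/\sqrt{1+|\xi|^2}$. The subdifferential of $v$ at $\xi$ is the orthogonal projection onto $\R^{n-1}$ of the face of $K$ with normal $u$. So the Monge--Amp\`ere measure of $v$ corresponds to $u_n\,dS_K(u)$. Since $du=u_n^n\,d\xi$ and $v=h_K(u)/u_n$, we obtain
\[
dS_K=(\omega/|B|)^2\,h_K^{-(n+1)}\,du
\]
on the open upper hemisphere. The coordinates were arbitrary, so this holds on all of $S^{n-1}$. By (b), $K$ is an ellipsoid.
\end{proof}

\end{document}
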